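# Estimating nonlinear properties of quantum sources with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows estimate linear properties of the time-averaged state of a source at the i.i.d. cost, even if the source reacts to earlier measurement outcomes. We show that nonlinear properties behave differently. Under such feedback, estimating a continuous function of the averaged state is equivalent to learning that state in a distance determined by the function. Consequently, the purity and every fixed higher moment cost $\Theta(d/\epsilon^2)$ single-copy measurements in dimension $d$, and the entropy requires full tomography. In contrast, the purity of a source that drifts arbitrarily but does not react costs only $O(\sqrt d/\epsilon+1/\epsilon^2)$. This quadratic gap is the largest possible up to a factor $\log d$: every $T$-round protocol that tolerates drift can be converted into one that tolerates feedback and uses $O(T^2\log d)$ rounds.

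## I. Introduction

Many quantities measured with classical shadows and other randomized protocols are nonlinear in the state [1,2]. Examples include the purity, Rényi entropies and moment-based entanglement criteria. They can often be estimated long before the state can be reconstructed. With independent and identically distributed (i.i.d.) copies, $O(\sqrt d/\epsilon+1/\epsilon^2)$ single-copy measurements give the purity to accuracy $\epsilon$ [3]. At fixed accuracy, the optimal cost of $\operatorname{tr}\rho^r$ is $\Theta(d^{h/(h+1)})$ with $h=\lceil\log_2r\rceil$ [4].

Real sources drift, and their control loops may react to the data. Zambrano [5] showed that shadow estimates of expectation values keep their usual cost when the state $\rho_t$ prepared in round $t$ depends arbitrarily on the past. For a fixed observable, the target is then a linear function of the averaged state

$$\bar\rho_N=\frac1N\sum_{t=1}^N\rho_t .$$

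That argument requires the observable for round $t$ to be chosen before the outcome of round $t$. For a nonlinear function $F$, the relevant observable is the gradient of $F$ at $\bar\rho_N$. It depends on later preparations, so the source can choose it after seeing the earlier shot noise.

This leads to two questions: *can a nonlinear property of $\bar\rho_N$ still be estimated without learning the state, and how much can feedback add to the cost of drift?*

We answer both for arbitrary continuous $F$ and adaptive single-copy measurements. First, any protocol that estimates $F$ under feedback has already learned the state halfway through the run, in a distance $D_F$ defined below. Learning in this distance is also sufficient. For a polynomial, this amounts to estimating all of its gradients simultaneously. The equivalence gives the optimal cost of every fixed moment, and the hierarchy of exponents in Ref. [4] collapses to the exponent one. Second, feedback can at most square the cost of drift, up to a factor $\log d$ and a constant loss in accuracy. The purity attains the square.

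The closest earlier result is the tomography guarantee of Ref. [6]. It bounds the error in $\bar\rho_N$ in operator norm, which gives our upper bounds for moments and entropy up to $\log d$. We prove that this route cannot be avoided. Reference [6] also shows that $N^{-1}\sum_tF(\rho_t)$ cannot be estimated for non-affine $F$, which is why we study $F(\bar\rho_N)$. Independent but non-identical samples are treated in Refs. [7–9].

Fawzi et al. [10] extend nonadaptive $T$-copy learners to correlated inputs with $O(T^2\log^2(T/\delta)\log d/(\epsilon\delta)^2)$ copies, where $\delta$ is the failure probability. Their target is the conditional state of an unmeasured system. Our conversion concerns the realized average under feedback, includes adaptive protocols that tolerate drift, and depends logarithmically on $1/\delta$.

Several proof ideas have precedents. Letting an adversary complete an input after inspecting the algorithm is used in white-box streaming [11]. Subsampling is a known defense against adaptivity [12,13]. Charging $\log d$ per system for correlations is the principle behind the local de Finetti theorem [14], and our supermartingale follows Tropp's use of Lieb's theorem [15].

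Section II defines the model. Section III relates estimation to learning and derives the resulting costs. Section IV gives the quadratic conversion and its limits, and Sec. V concludes. The proofs are in the appendices.

## II. Sources and measurement protocols

### A. Drift and feedback

We use the source model of Ref. [5]. The history $\mathcal F_{t-1}$ contains all earlier settings and outcomes, together with any hidden variables of the source. It determines the state $\rho_t$ on $\mathbb C^d$, where $d\ge2$.

A protocol chooses a POVM $\{E_k\}$ from the earlier outcomes and obtains $k_t$ with

$$\mathbb P(k_t=k\mid\mathcal F_{t-1})=\operatorname{tr}(\rho_tE_k).$$

Random choices of the protocol are included in the outcome. A secret seed adds no power, because each setting can instead be drawn from its conditional distribution given the earlier settings and outcomes. A protocol is *nonadaptive* if its list of POVMs can be drawn, possibly with correlations, before the experiment.

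We distinguish three nested classes of sources:

- An *i.i.d.* source prepares one fixed state.
- A *drifting* source prepares an arbitrary sequence fixed in advance.
- A *feedback* source is any source in the model above.

Let $F$ be a continuous real function of the state. A protocol has *accuracy* $\epsilon$ for a class if, for every source in that class, its output is within $\epsilon$ of $F(\bar\rho_N)$ with probability at least $39/40$. We write $N_{\rm dr}(F,\epsilon)$ and $N_{\rm fb}(F,\epsilon)$ for the least even number of rounds achieving this under drift and under feedback.

### B. Snapshots and gradients

The *uniform POVM* returns a unit vector $v$ with density $d\langle v|\rho|v\rangle$ relative to Haar measure. Its snapshot $\hat\rho=(d+1)|v\rangle\langle v|-\mathbb 1$ satisfies [1]

$$\mathbb E\hat\rho=\rho,\qquad \mathbb E[\operatorname{tr}(X\hat\rho)^2]\le3\operatorname{tr}X^2 \tag{1}$$

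for every traceless Hermitian $X$.

For a polynomial $F$, let $\nabla F(\omega)$ be its traceless Hermitian gradient at the state $\omega$. These observables define the seminorm

$$\|\Delta\|_\nabla=\max_\omega|\operatorname{tr}(\nabla F(\omega)\Delta)| .$$

Integrating along a segment gives $|F(\rho)-F(\sigma)|\le\|\rho-\sigma\|_\nabla$.

## III. Estimation under feedback requires learning

### A. An equivalence for every function

Two sources illustrate the difficulty. The first draws a Haar-random pure state $\psi$ and prepares it in every round. The second prepares the posterior mean of $\psi$ given the record so far. Because the Born rule is linear, the two records have exactly the same distribution under every protocol. Yet $\bar\rho_N$ has purity one for the first source and at most $N/(N+d-1)$ for the second (App. A).

To treat general functions and accuracies, define the pseudometric

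$$D_F(\rho,\sigma)=\max_\tau\left|F\!\left(\frac{\rho+\tau}2\right)-F\!\left(\frac{\sigma+\tau}2\right)\right|, \tag{2}$$

where $\tau$ ranges over states. Two first halves of a run are close in $D_F$ when no common second half separates their values of $F$.

**Theorem 1.** *(a) Suppose a $2n$-round protocol estimates $F(\bar\rho_{2n})$ within $\epsilon$, with failure probability at most $\delta$ for every feedback source. Then its first $n$ outcomes determine a state $\sigma$ such that, for every feedback source,*

$$\mathbb P\big(D_F(\sigma,\bar\rho_n)\le3\epsilon\big)\ge1-2\delta .$$

*(b) Conversely, $|F(\rho)-F(\sigma)|\le2D_F(\rho,\sigma)$ for all states.*

*(c) If $F$ is a polynomial of degree at most $r$, then, with $C_r=2(8r+8)^r$,*

$$C_r^{-1}\|\rho-\sigma\|_\nabla\le D_F(\rho,\sigma)\le\tfrac12\|\rho-\sigma\|_\nabla .$$

Thus estimating $F$ and learning in $D_F$ are the same task up to constant factors, for any set of allowed measurements. A linear function has one gradient, so only one observable is needed. A nonlinear polynomial requires its gradients at all states, including states the source never prepares.

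### B. Purity, moments and entropy

For $F(\rho)=\operatorname{tr}\rho^r$ with $r\ge2$, the gradient is the traceless part of $r\omega^{r-1}$. The operators $\omega^{r-1}$ have trace norm at most one and include every rank-one projector. Hence, for traceless Hermitian $\Delta$,

$$\|\Delta\|_\nabla=r\|\Delta\|_\infty . \tag{3}$$

Estimating one moment is therefore equivalent to tomography in operator norm. The entropy $S(\rho)=-\operatorname{tr}\rho\log\rho$ even requires tomography in trace norm.

**Theorem 2.** *Fix $r\ge2$, and let $\epsilon$ be below a constant depending only on $r$.*

*(a) $N_{\rm fb}(\operatorname{tr}\rho^r,\epsilon)=\Theta(d/\epsilon^2)$, with constants depending only on $r$.*

*(b) $N_{\rm dr}(\operatorname{tr}\rho^2,\epsilon)=O(\sqrt d/\epsilon+1/\epsilon^2)$.*

*(c) For sufficiently large $d$, $N_{\rm fb}(S,\epsilon)$ is $\Omega(d^3/\epsilon^2)$ and $O(d^3\log^2(1/\epsilon)/\epsilon^2)$.*

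The upper bounds in (a) and (c) use the uniform POVM. Part (b) shows that the larger cost of the purity is caused by feedback, since arbitrary drift preserves the i.i.d. bound.

### C. The replacement for the shadow norm

At high precision, one formula covers every polynomial. Let $G$ be a standard Gaussian vector in the space of traceless Hermitian matrices with the Hilbert–Schmidt inner product. The Gaussian width of the gradients is

$$w(F)=\mathbb E\|G\|_\nabla=\mathbb E\max_\omega|\operatorname{tr}(\nabla F(\omega)G)| .$$

**Theorem 3.** *Let $F$ be a nonconstant polynomial of degree at most $r$. Let $\epsilon_N$ be the optimal accuracy under feedback with $N$ rounds of the uniform POVM and arbitrary postprocessing. For all sufficiently large even $N$,*

$$c_r\,\frac{w(F)}{\sqrt N}\le\epsilon_N\le C\,\frac{w(F)}{\sqrt N},$$

*where $C$ is universal and $c_r>0$ depends only on $r$.*

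Without feedback, $\bar\rho_N$ is fixed. Equation (1) and a first-order expansion then give an error of order at most $\max_\omega\mathbb E|\operatorname{tr}(\nabla F(\omega)G)|/\sqrt N$ for large $N$. Feedback moves the maximum inside the expectation. For the purity, this changes a dimension-free coefficient into $w=2\,\mathbb E\|G\|_\infty=\Theta(\sqrt d)$.

## IV. Feedback costs at most a square

### A. Converting a protocol

For $\epsilon\ge d^{-1/2}$, the two purity bounds in Theorem 2 are $\sqrt d/\epsilon$ and its square. No function has a substantially larger gap.

**Theorem 4.** *Let $\mathcal A$ be a $T$-round protocol for $F$ such that either*

*(i) $\mathcal A$ has accuracy $\epsilon$ for drifting sources, or*

*(ii) $\mathcal A$ is nonadaptive and has accuracy $\epsilon$ for i.i.d. sources.*

*For a universal constant $C$ and every*

$$N\ge C\left(T^2\log d+T\log\frac1\delta\right), \tag{4}$$

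*there is an $N$-round protocol that estimates $F(\bar\rho_N)$ within $5\epsilon$, with probability at least $1-\delta$, for every feedback source. It uses only measurements of $\mathcal A$. In particular,*

$$N_{\rm fb}(F,5\epsilon)=O\big(N_{\rm dr}(F,\epsilon)^2\log d\big).$$

The new protocol runs $m=\lfloor N/(20T)\rfloor$ instances of $\mathcal A$, which we call *analysts*:

1. In round $t$, offer the system to a uniformly random analyst.
2. An analyst who still needs $q$ systems accepts with probability $\min\{1,mq/(N-t+1)\}$, and then performs its next measurement. In case (ii), each analyst uses its list of POVMs in a uniformly random order.
3. After round $N$, report the median of the outputs. An unfinished analyst outputs zero.

For a fixed POVM, these steps are classical postprocessing. Any estimator designed for i.i.d. shadows can therefore be made valid under feedback without changing the measurement.

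The source sees the data of every analyst, so their outputs are not independent. The proof compares each analyst with a replay on the realized sequence $\rho_1,\dots,\rho_N$. It represents the unknown future by auxiliary systems whose relative entropy from a fixed state is only $O(T\log d)$. This limits how many analysts the source can mislead.

### B. Limits of the conversion

The purity shows that case (i) is optimal up to $\log d$. In case (ii), the logarithm is also necessary, and nonadaptivity cannot be dropped.

**Theorem 5.** *(a) For integers $T\ge2$ and $\ell\ge\max\{6,\log_2T\}$, there is a function in dimension $d=2^{\ell+1}T^2$ with $N_{\rm fb}(F,1/200)=\Omega(T^2\log d)$. For i.i.d. sources, a fixed basis measurement estimates it in $O(T/\epsilon^2)$ rounds.*

*(b) There is a quadratic function on $3q$ qubits that an adaptive protocol estimates in $O(1/\epsilon^2)$ i.i.d. rounds. At a small constant accuracy, it requires $\Omega(2^q)$ rounds under feedback and $\Omega(2^{q/2}/\sqrt q)$ under drift.*

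## V. Discussion and conclusions

Drift and feedback can be treated alike for linear observables, but they have different costs for nonlinear properties. A source with feedback decides which observable matters after seeing the noise. The experimenter must therefore control every gradient at once. This requirement can square the cost of a protocol that tolerates drift, and Theorem 4 shows that it can do little more.

Our lower bounds concern worst-case sources with access to the measurement record. They show that an experiment aiming at the $\sqrt d$ cost of purity estimation needs an assumption restricting history dependence. It needs no assumption on the speed of the drift.

Some gaps remain. The entropy bounds differ by $\log^2(1/\epsilon)$, and Theorem 3 is asymptotic in $N$. We also do not know whether the full product $T^2\log d$ is necessary in case (i) of Theorem 4.

## Appendix A: Notation and preliminaries

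Logarithms are natural unless marked otherwise, and $D(\cdot\|\cdot)$ is the relative entropy. Sums over continuous outcomes denote integrals.

For fixed Hermitian $H$ and bounded random Hermitian $X$, Lieb's theorem gives [15]

$$\mathbb E\operatorname{tr}e^{H+X}\le\operatorname{tr}e^{H+\log\mathbb Ee^X}. \tag{A1}$$

The Gibbs variational principle states that

$$\log\operatorname{tr}e^H=\max_\omega\{\operatorname{tr}(\omega H)+S(\omega)\}. \tag{A2}$$

In particular, $\operatorname{tr}e^H$ is monotone in $H$. For a POVM $\{M_a\}$ and positive definite $Y_a$, Choi's inequality [16] gives

$$\Big(\sum_aM_a\otimes Y_a\Big)^{-1}\le\sum_aM_a\otimes Y_a^{-1}. \tag{A3}$$

If $\psi$ is a Haar-random pure state and $\Pi_s$ projects onto the symmetric subspace of $s$ copies, then

$$\mathbb E\psi^{\otimes s}=\frac{\Pi_s}{\operatorname{tr}\Pi_s},\qquad\operatorname{tr}\Pi_s=\binom{s+d-1}{d-1}. \tag{A4}$$

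Since $\Pi_t\le\Pi_{t-1}\otimes\mathbb 1$, the posterior mean of $\psi$ after any measurement of $t-1$ copies has operator norm at most $\operatorname{tr}\Pi_{t-1}/\operatorname{tr}\Pi_t=t/(t+d-1)$. Together with $\operatorname{tr}\bar\rho_N^2\le\|\bar\rho_N\|_\infty$, this proves the purity bound in Sec. III A.

## Appendix B: Proof of Theorem 1

*Part (a).* Fix an enumerated countable dense set $\mathcal T$ of states. For a record $h$ of $n$ rounds, continue the protocol on $n$ copies of $\tau$, and let $g(h,\tau)$ be the smallest median of its output. This function depends only on the protocol. Define

$$e(h,\rho)=\sup_{\tau\in\mathcal T}\left|g(h,\tau)-F\!\left(\frac{\rho+\tau}2\right)\right|.$$

Extend any $n$-round feedback source as follows. If $e(h,\bar\rho_n)>\epsilon$, it selects the first $\tau\in\mathcal T$ witnessing this inequality. Otherwise it selects the first element of $\mathcal T$. It then prepares $\tau$ for $n$ rounds. The choice is $\mathcal F_n$-measurable, so this is a feedback source, and $\bar\rho_{2n}=(\bar\rho_n+\tau)/2$.

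In the first case, the median of the output is more than $\epsilon$ from the target. The protocol then fails with conditional probability at least $1/2$. Therefore

$$\mathbb P\big(e(h,\bar\rho_n)>\epsilon\big)\le2\delta .$$

Let $\sigma$ be the first element of $\mathcal T$ with $e(h,\sigma)\le2\epsilon$, or a fixed state if there is none. When $e(h,\bar\rho_n)\le\epsilon$, such an element exists by uniform continuity of $F$. The triangle inequality and the density of $\mathcal T$ then give $D_F(\sigma,\bar\rho_n)\le3\epsilon$.

*Part (b).* Taking $\tau=\rho$ and $\tau=\sigma$ in Eq. (2) shows that both $F(\rho)$ and $F(\sigma)$ are within $D_F(\rho,\sigma)$ of $F((\rho+\sigma)/2)$.

*Part (c).* The upper bound follows by integrating the gradient. For the lower bound, put $\Delta=\rho-\sigma$ and

$$\Gamma(\tau)=F\!\left(\frac{\rho+\tau}2\right)-F\!\left(\frac{\sigma+\tau}2\right). \tag{B1}$$

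This polynomial is defined on all Hermitian matrices of trace one. On states it is bounded by $D=D_F(\rho,\sigma)$.

Fix a state $\omega$. For $0\le j<r$, let

$$\tau_j=2\omega-\sigma+j\Delta=\sigma+(j+2)\left(\frac{2\omega+j\rho}{j+2}-\sigma\right).$$

By the extremal property of Chebyshev polynomials, a polynomial of degree at most $r$ bounded by $D$ on $[0,1]$ is bounded by $(4a)^rD$ at $a\ge1$. Apply this on the line through the states $\sigma$ and $(2\omega+j\rho)/(j+2)$. It gives $|\Gamma(\tau_j)|\le(4r+4)^rD$.

The polynomial $P(s)=F(\omega+s\Delta/2)$ satisfies $P(j+1)-P(j)=\Gamma(\tau_j)$. With $\partial$ denoting the forward difference, Newton's formula reads

$$P'(0)=\sum_{i=1}^r\frac{(-1)^{i-1}}i\,\partial^iP(0).$$

Moreover, $|\partial^iP(0)|\le2^{i-1}\max_j|\Gamma(\tau_j)|$. Hence $|\operatorname{tr}(\nabla F(\omega)\Delta)|=2|P'(0)|\le C_rD$. ∎

## Appendix C: Proof of Theorem 2

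### 1. Moments under feedback

For the upper bound, we apply the net argument of Ref. [17] conditionally on the past. Measure every round with the uniform POVM, and let $L_N$ be the average snapshot. For a unit vector $u$, put $Y_t=(d+1)|\langle u|v_t\rangle|^2$. Equation (A4) gives

$$\mathbb E[Y_t^j\mid\mathcal F_{t-1}]=\frac{(d+1)^j\,j!\,(1+j\langle u|\rho_t|u\rangle)}{(d+1)\cdots(d+j)}\le(j+1)! .$$

For $|\lambda|\le1/2$, we have $\sum_{j\ge2}(j+1)|\lambda|^j\le8\lambda^2$. The centered variable therefore has conditional moment generating function at most $e^{8\lambda^2}$. Chernoff's bound and a $1/4$-net of at most $9^{2d}$ unit vectors give, for $\eta\le1$,

$$\mathbb P(\|L_N-\bar\rho_N\|_\infty>\eta)\le2\cdot9^{2d}e^{-N\eta^2/128}. \tag{C1}$$

Replacing $L_N$ by a nearest state at most doubles the error. Equation (3) now gives the upper bound.

For the lower bound, Theorem 1 and Eq. (3) give a measurement on $n=N/2$ copies that learns every pure state within $\eta=3C_r\epsilon/r$ in operator norm. It succeeds with probability at least $19/20$. We bound this probability by the usual symmetric-subspace method [18].

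The pure states within $\eta$ of a given output lie within $2\eta$ of one pure state. Their Haar measure is thus at most $(2\eta)^{2(d-1)}$. Since $\psi^{\otimes n}\le\Pi_n$, the Haar-averaged success probability is at most

$$(2\eta)^{2(d-1)}\operatorname{tr}\Pi_n\le\left[4e\eta^2\left(1+\frac n{d-1}\right)\right]^{d-1}.$$

The bracket must be at least $19/20$. For small $\eta$, this forces $n=\Omega(d/\eta^2)$.

### 2. Purity under drift

We use the collision estimator of Ref. [3] with the bases interleaved in time. Draw independent Haar unitaries $V_1,\dots,V_b$. In each round, choose $i$ uniformly, apply $V_i$, and measure in the computational basis to obtain $z$. Let $M$ count the ordered pairs of distinct rounds with the same $(i,z)$. The estimate is

$$\hat F=\frac{b(d+1)}{N^2}M-1 .$$

Given the unitaries, the outcomes are independent with distributions $p_t$, whose average we call $\bar p$. Only pairs sharing a round are correlated, so

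$$\mathbb E[M\mid V]=N^2\|\bar p\|_2^2-\sum_t\|p_t\|_2^2,$$

$$\operatorname{Var}(M\mid V)\le2N^2\|\bar p\|_2^2+4N^3\|\bar p\|_3^3 .$$

The states $\rho_t$ and $\bar\rho_N$ do not depend on the unitaries. For $p=p_t$ or $p=\bar p$, Eq. (A4) therefore gives

$$\mathbb E\|p\|_2^2\le\frac2{b(d+1)},\qquad\mathbb E\|p\|_3^3\le\frac6{b^2(d+1)^2}.$$

It remains to control $b(d+1)\|\bar p\|_2^2=b^{-1}\sum_if(V_i)$. Here $f(V)=(d+1)\operatorname{tr}Q^2$, where $Q$ is the diagonal part of $\omega=V\bar\rho_NV^\dagger$. By Eq. (A4), $\mathbb Ef=1+\operatorname{tr}\bar\rho_N^2$. Using $\omega^2\le\omega$, the gradient on the unitary group satisfies

$$\|\nabla f\|_2^2=4(d+1)^2\|[\omega,Q]\|_2^2\le16(d+1)^2\operatorname{tr}Q^3 .$$

The right side has mean at most $96$. The Poincaré inequality $\operatorname{Var}f\le(C/d)\,\mathbb E\|\nabla f\|_2^2$ on the unitary group [19] gives $\operatorname{Var}f=O(1/d)$. Combining these estimates,

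$$\mathbb E|\hat F-\operatorname{tr}\bar\rho_N^2|\le\sqrt{\frac{4b(d+1)}{N^2}+\frac{24}N}+\frac2N+O\!\left(\frac1{\sqrt{bd}}\right).$$

Take $b=\lceil C'/(d\epsilon^2)\rceil$ with $C'$ large. Markov's inequality proves part (b).

### 3. Entropy

We first show that

$$D_S(\rho,\sigma)\ge\tfrac14\|\rho-\sigma\|_1 . \tag{C2}$$

For $\rho\ne\sigma$, write $\Delta=\rho-\sigma=s(\tau_+-\tau_-)$, with orthogonal states $\tau_\pm$ and $s=\|\Delta\|_1/2$. Let $a_\lambda^\pm=(\sigma+\lambda\Delta+\tau_\pm)/2$. For $0<\lambda<1$, both states have the support of $\rho+\sigma$. Their difference is $\Delta/(2s)$, which has trace norm one.

With $F=S$ in Eq. (B1), differentiation in $\lambda$ gives

$$\begin{aligned}\Gamma(\tau_-)-\Gamma(\tau_+)&=\frac12\int_0^1\operatorname{tr}[\Delta(\log a_\lambda^+-\log a_\lambda^-)]\,d\lambda\\&=s\int_0^1\big[D(a_\lambda^+\|a_\lambda^-)+D(a_\lambda^-\|a_\lambda^+)\big]\,d\lambda\ \ge\ s .\end{aligned}$$

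The last step is Pinsker's inequality, and Eq. (C2) follows.

Theorem 1 now turns an entropy estimator into tomography with trace-norm error $12\epsilon$. For large $d$ and small $\epsilon$, this task requires $\Omega(d^3/\epsilon^2)$ i.i.d. copies at constant success probability, even with adaptive single-copy measurements [20].

For the upper bound, Eq. (C1) gives a state within $\eta/d$ of $\bar\rho_N$ after $O(d^3/\eta^2)$ rounds, for $\eta\le1$. Let $y_i$ and $y_i'$ be the ordered eigenvalues of the two states, multiplied by $d$. Weyl's inequality gives $|y_i-y_i'|\le\eta$. Integrating $1+|\log u|$ between them yields

$$|y_i\log y_i-y_i'\log y_i'|\le\eta\,[2+\log(1/\eta)+y_i].$$

We have $S=\log d-d^{-1}\sum_iy_i\log y_i$ and $\sum_iy_i=d$. The entropy error is therefore at most $\eta[3+\log(1/\eta)]$. Choose $\eta$ to be a small multiple of $\epsilon/\log(1/\epsilon)$. ∎

## Appendix D: Proof of Theorem 3

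Write $w=w(F)$, and keep $d$ and $F$ fixed.

*Upper bound.* The snapshot errors $\xi_t=\hat\rho_t-\rho_t$ are bounded and conditionally centered. By Eq. (1), their conditional covariance is at most three times the identity. The function $f(x)=\mathbb E\|x+G\|_\nabla$ is convex, dominates $\|x\|_\nabla$, and has bounded third derivatives.

Apply Lindeberg's replacement argument to $\mathbb Ef(N^{-1/2}\sum_t\xi_t)$. Starting from $t=N$, replace each $\xi_t$ by an independent copy of $\sqrt3\,G$. In each Taylor expansion, the first-order terms have mean zero. The second-order term can only increase, because the Hessian is positive semidefinite. The remainder is $O(N^{-3/2})$. Hence, uniformly over sources,

$$\sqrt N\,\mathbb E\|L_N-\bar\rho_N\|_\nabla\le\mathbb Ef(\sqrt3\,G)+O(N^{-1/2})=2w+O(N^{-1/2}).$$

Evaluate $F$ at a state nearest to $L_N$ in $\|\cdot\|_\nabla$. The error is at most $2\|L_N-\bar\rho_N\|_\nabla$, so Markov's inequality gives the bound.

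*Lower bound.* At the state $\mathbb 1/d+X$, the outcome density is $1+d\langle v|X|v\rangle$. This model is smooth and strictly positive near $X=0$, with Fisher information $d/(d+1)$ times the identity.

The local asymptotic minimax theorem [21] bounds the limiting worst-case risk of any estimators below by the risk of a centered Gaussian with the inverse Fisher covariance. It applies to every loss with convex symmetric sublevel sets. For estimators $\sigma_n$ from $n$ i.i.d. outcomes, it gives

$$\liminf_{n\to\infty}\sup_\rho\mathbb P_\rho\big(\sqrt n\,\|\sigma_n-\rho\|_\nabla>w/2\big)\ge\mathbb P(\|G\|_\nabla>w/2).$$

The Gaussian Poincaré inequality gives $\operatorname{Var}\|G\|_\nabla\le\max_\omega\|\nabla F(\omega)\|_2^2\le\pi w^2/2$. By the Paley–Zygmund inequality, the right side above is at least $1/(4+2\pi)>1/20$.

By Theorem 1, accuracy $\epsilon$ in $2n$ rounds yields $\|\sigma_n-\rho\|_\nabla\le3C_r\epsilon$ with failure probability at most $1/20$. Thus $3C_r\epsilon\sqrt n>w/2$ for all large $n$. ∎

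## Appendix E: Proof of Theorem 4

### 1. Comparing the analysts with a replay

Consider $m\ge3$ identical analysts with initially empty memories. Each round is offered to one analyst chosen uniformly. If that analyst has memory $h$, it applies a POVM $\{E_k^{t,h}\}$ and appends $(t,k)$. We call the new memory $hk$. Declining the system is one possible outcome. Let $h_{j,t}$ be the memory of analyst $j$ after round $t$.

Assign to each final memory an operator $0\le W(h)\le\mathbb 1$ on a finite-dimensional space $\mathcal R$. For a fixed sequence of states, let $\overline W(\rho_1,\dots,\rho_N)$ be the mean of $W(h_{1,N})$ when that sequence is supplied without feedback.

**Lemma.** *For every feedback source, with probability at least $1-\delta$,*

$$\frac1m\sum_{j=1}^mW(h_{j,N})\le2\,\overline W(\rho_1,\dots,\rho_N)+\frac4m\left(\frac{2N}m\log d+\log\frac{\dim\mathcal R}\delta\right)\mathbb 1, \tag{E1}$$

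*where $\overline W$ is evaluated on the realized sequence.*

*Proof.* For each round, introduce a register $\mathcal G_t=\mathbb C^d\oplus\mathbb C|\bot\rangle$ and the states

$$\tilde\rho_t=\frac2m\rho_t\oplus\left(1-\frac2m\right),\qquad\pi=\frac2m\frac{\mathbb 1}d\oplus\left(1-\frac2m\right).$$

They satisfy $D(\tilde\rho_t\|\pi)\le(2/m)\log d$. Let $\mathcal E_t(Y)=\operatorname{tr}_{\mathcal G_t}[(\tilde\rho_t\otimes\mathbb 1)Y]$. This map is positive, unital and determined by $\mathcal F_{t-1}$.

Define deterministic operators $A_t(h)$ on $\mathcal G_{t+1}\otimes\cdots\otimes\mathcal G_N\otimes\mathcal R$ by $A_N(h)=\mathbb 1+W(h)$ and

$$A_{t-1}(h)=|\bot\rangle\langle\bot|\otimes A_t(h)+\sum_kE_k^{t,h}\otimes\frac{A_t(h)+A_t(hk)}2 . \tag{E2}$$

By induction, $\mathbb 1\le A_t(h)\le2\cdot\mathbb 1$. With $p_k=\operatorname{tr}(\rho_tE_k^{t,h})$, we have

$$\mathcal E_tA_{t-1}(h)=\left(1-\frac1m\right)A_t(h)+\frac1m\sum_kp_kA_t(hk).$$

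This is the transition rule of one analyst. For every sequence of states, it follows that

$$\mathcal E_N\cdots\mathcal E_1A_0(\emptyset)=\mathbb 1+\overline W . \tag{E3}$$

We next use the strict convexity of the inverse to obtain a variance term. Put $U_t(h)=\mathbb 1-A_t(h)^{-1}$, which lies between $0$ and $\mathbb 1/2$. For a given transition, write

$$B=A_t(h)^{-1},\qquad B'=A_t(hk)^{-1},\qquad\Sigma=B+B',\qquad X_k=B-B'.$$

Thus $X_k=U_t(hk)-U_t(h)$. Since $\Sigma\le2\cdot\mathbb 1$,

$$\left(\frac{A_t(h)+A_t(hk)}2\right)^{-1}=2B\Sigma^{-1}B'=\frac{\Sigma-X_k\Sigma^{-1}X_k}2\le B-\frac{X_k}2-\frac{X_k^2}4 .$$

Apply Eq. (A3) to Eq. (E2), insert this bound, and apply $\mathcal E_t$. The result is

$$\mathcal E_tU_{t-1}(h)\ge U_t(h)+\frac1m\sum_kp_k\left(X_k+\frac{X_k^2}2\right). \tag{E4}$$

Now define

$$K_t=\sum_{j=1}^mU_t(h_{j,t})-m\,\mathcal E_t\cdots\mathcal E_1U_0(\emptyset),$$

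$$H_t=\log\big(\pi^{\otimes(N-t)}\otimes\mathbb 1_{\mathcal R}\big),\qquad Z_t=\operatorname{tr}e^{H_t+K_t/2}.$$

Then $K_0=0$ and $Z_0=\dim\mathcal R$. Decompose $K_t=K_t'+X$, where $K_t'$ uses the memories $h_{j,t-1}$ and $X$ is the increment of the selected analyst. The operator $K_t'$ is $\mathcal F_{t-1}$-measurable. Each analyst is selected with probability $1/m$, so summing Eq. (E4) over analysts gives

$$K_t'+\mathbb E[X+X^2/2\mid\mathcal F_{t-1}]\le\mathcal E_tK_{t-1}.$$

Since $\|X\|_\infty\le1/2$, we have $e^{X/2}\le\mathbb 1+X/2+X^2/4$. Together with $\log Y\le Y-\mathbb 1$, this gives

$$\log\mathbb E[e^{X/2}\mid\mathcal F_{t-1}]\le\tfrac12\,\mathbb E[X+X^2/2\mid\mathcal F_{t-1}].$$

Equation (A1) and monotonicity of the trace exponential now yield

$$\mathbb E[Z_t\mid\mathcal F_{t-1}]\le\operatorname{tr}e^{H_t+\mathcal E_tK_{t-1}/2}.$$

Next, apply Eq. (A2) to $Z_{t-1}$ and restrict the maximum to states $\tilde\rho_t\otimes\omega$. This gives

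$$\log Z_{t-1}\ge\log\operatorname{tr}e^{H_t+\mathcal E_tK_{t-1}/2}-D(\tilde\rho_t\|\pi).$$

Hence $\mathbb E[Z_t\mid\mathcal F_{t-1}]\le d^{2/m}Z_{t-1}$, and $\mathbb EZ_N\le d^{2N/m}\dim\mathcal R$.

Since $Z_N=\operatorname{tr}e^{K_N/2}$, Markov's inequality shows that, with probability at least $1-\delta$,

$$K_N\le2\left(\frac{2N}m\log d+\log\frac{\dim\mathcal R}\delta\right)\mathbb 1 .$$

Finally, $U_N=W(\mathbb 1+W)^{-1}\ge W/2$ and $U_0\le A_0-\mathbb 1$. Equation (E3) therefore gives $K_N\ge\frac12\sum_jW(h_{j,N})-m\overline W$, which proves Eq. (E1). ∎

### 2. One analyst on a fixed sequence

Fix $\rho_1,\dots,\rho_N$. We show that the output $y$ of one analyst in Sec. IV A satisfies

$$\mathbb P\big(|y-F(\bar\rho_N)|>3\epsilon\big)\le\frac3{40}+\frac1{20}+\frac{T^2}{2N}. \tag{E5}$$

Suppose round $t$ is selected with probability $a_t=q_t/(N-t+1)$, where $q_t$ systems are still needed. This produces a uniformly random $T$-element set of rounds [22]. The process $a_t$ is a nonnegative martingale with $a_1=T/N$.

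The analyst follows this rule until $a_t>1/m$. By Ville's inequality, that happens with probability at most $mT/N\le1/20$. A uniform $T$-element set can in turn be coupled to $T$ independent uniform times, with failure probability at most $T^2/(2N)$. It remains to bound the failure probability by $3/40$ when the analyst receives $\rho_{t_1},\dots,\rho_{t_T}$ at independent uniform times, sorted into increasing order.

In case (ii), the random order of the POVMs undoes the sorting. The output has the distribution of $\mathcal A$ on $\bar\rho_N^{\otimes T}$, and the bound follows.

In case (i), let $\mu=T^{-1}\sum_i\rho_{t_i}$. First consider a run of $\mathcal A$ on the unsorted sample. Conditional on the times, it estimates $F(\mu)$. Averaged over the times, its input is $\bar\rho_N^{\otimes T}$, so it also estimates $F(\bar\rho_N)$. Thus $|F(\mu)-F(\bar\rho_N)|\le2\epsilon$, except with probability $2/40$.

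The sorted sample has the same average $\mu$. A run on it is within $\epsilon$ of $F(\mu)$, except with probability $1/40$. This proves Eq. (E5).

### 3. The median

Take $\mathcal R=(\mathbb C^d)^{\otimes T}$, on which $\mathcal A$ defines a POVM. Let $y(h)$ be the output of an analyst with final memory $h$. Define $W(h)$ as the effect that the output of $\mathcal A$ on $\mathcal R$ differs from $y(h)$ by more than $4\epsilon$.

Equation (E1) is an operator inequality, so we may evaluate it in the random state $\omega=\bar\rho_N^{\otimes T}$. On this state, $\mathcal A$ is within $\epsilon$ of $F(\bar\rho_N)$ with probability at least $39/40$. Consequently:

- Equation (E5) gives $\operatorname{tr}(\omega\overline W)\le0.15+T^2/(2N)$ for every realized sequence.
- If $|y(h)-F(\bar\rho_N)|>5\epsilon$, then $\operatorname{tr}(\omega W(h))\ge39/40$.

Since $N/m\le40T$, the last term of Eq. (E1) is at most $4[81T\log d+\log(1/\delta)]/m$. For a large constant in Eq. (4), this is at most $0.1$, while $T^2/(2N)\le0.01$ and $m\ge3$.

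With probability at least $1-\delta$, the fraction of analysts with error above $5\epsilon$ is therefore at most $\frac{40}{39}(0.32+0.1)<\frac12$. The median then has error at most $5\epsilon$. ∎

## Appendix F: Proof of Theorem 5

*Part (a).* Label the basis by a side in $\{\mathrm L,\mathrm R\}$, a cell $c\in\{1,\dots,T^2\}$ and a string $x\in\mathbb F_2^\ell$. Measure two groups of $T$ copies. A *match* consists of an outcome with side L in the first group and an outcome with side R in the second, in the same cell.

Record $(-1)^{x\cdot y}$ for the strings of the first match, ordered by position, and zero if there is no match. Let $F(\rho)$ be the mean of this statistic on i.i.d. copies. Repetition estimates it in $O(T/\epsilon^2)$ rounds.

For a list $u=(u_c)$ of nonzero strings, define two diagonal states with uniform cell. The state $\rho_u$ has side L and a uniform string in $u_c^\perp$. The state $\tau_u$ has side R and the string $u_c$.

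In $(\rho_u+\tau_v)/2$, the side and cell are jointly uniform. The number $Y$ of matches satisfies

$$\mathbb EY=\frac14,\qquad\mathbb EY^2\le\frac14+\frac1{16}+\frac1{4T}\le\frac9{16}.$$

A match therefore occurs with a probability $\kappa\ge(\mathbb EY)^2/\mathbb EY^2\ge1/9$ that does not depend on $u$ or $v$. The cell of the first match is uniform. The mean of $(-1)^{x\cdot v_c}$ over $x\in u_c^\perp$ is one if $u_c=v_c$ and zero otherwise. Hence

$$F\!\left(\frac{\rho_u+\tau_v}2\right)=\kappa\,\frac{|\{c:u_c=v_c\}|}{T^2}.$$

It follows that $D_F(\rho_u,\rho_v)$ is at least $1/9$ times the fraction of cells where $u$ and $v$ differ.

For $\epsilon=1/200$, two lists within $3\epsilon$ of the same state in $D_F$ differ in a fraction at most $54\epsilon<1/3$ of the cells. A given output of the learner in Theorem 1 is thus correct for at most a fraction $2^{T^2}(2^\ell-1)^{-2T^2/3}$ of all lists.

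Also, $\rho_u\le2\rho_*$, where $\rho_*$ is maximally mixed on side L. For uniform $u$, the success probability from $n$ copies is therefore at most

$$2^{\,n+T^2}(2^\ell-1)^{-2T^2/3}.$$

Success probability $19/20$ requires $n=\Omega(T^2\ell)=\Omega(T^2\log d)$.

*Part (b).* Let register $A$ have a basis labeled by the $4^q$ Pauli strings, and let $B$ consist of $q$ qubits. Define

$$F(\rho)=\sum_{P\ne I}\langle P|\rho_A|P\rangle\operatorname{tr}(P\rho_B).$$

For an i.i.d. source, read $P$ from one copy and measure it on the next, recording zero if $P=I$. This gives an unbiased estimate in $[-1,1]$.

For $\rho=|I\rangle\langle I|\otimes\sigma$ and $\tau=|P\rangle\langle P|\otimes\mathbb 1/2^q$ with $P\ne I$, we have $F((\rho+\tau)/2)=\operatorname{tr}(P\sigma)/4$. By Theorem 1, accuracy $\epsilon$ under feedback therefore yields all Pauli expectations of $\sigma$ within $12\epsilon$.

At small constant accuracy, this requires $\Omega(2^q)$ adaptive single-copy measurements [23]. Theorem 4(i), with $\log d=O(q)$, then gives the lower bound under drift. ∎
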